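# Sample-size thresholds for the positive definiteness of local alignment scores on random sequences

Claude

*Autonomous unpublished manuscript*

The local alignment kernel is used through its logarithm, which is not positive definite in general. We ask how many independent random sequences of length $n$ it takes for the Gram matrix of this logarithm to stop being conditionally positive definite. We take a log-odds substitution matrix $S$, with $e^{\beta S}$ positive semidefinite if the parameter $\beta$ is below 1. Without gaps the answer is $n^{\alpha+o(1)}$, where $\alpha=\min\{3,\max\{2,2/\beta\}\}$. It is thus quadratic for the Smith-Waterman score, and cubic at best. For affine gap penalties that satisfy a summability condition, we locate the exponent up to an explicit factor, and in an explicit range of $\beta$ we prove a sharp threshold of order $n^3$. We also show that failure at polynomial sample size is unavoidable for every similarity that dominates the ungapped Smith-Waterman score, is $O(n)$, and has logarithmic mean.

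## 1 Introduction

Vert et al. (2004) obtained a positive definite string kernel by summing exponentiated scores over all local alignments. Its diagonal is exponentially large, so they take its logarithm and then repair the Gram matrix, for instance by adding a constant to the diagonal. They observe that the Smith-Waterman (SW) score, a limit of this logarithm, can be indefinite, and they ask for which parameters it is a valid kernel.

Questions of this kind are usually answered by a counterexample, as Cortes et al. (2004) did for the edit distance. A counterexample does not say whether a typical data set needs repair, or whether summing over suboptimal alignments helps. We address these questions in the standard null model of sequence comparison, where all letters are independent.

Much is known in this model about the score of one pair of sequences, without gaps (Dembo et al., 1994), with gaps (Arratia and Waterman, 1994; Chan, 2005), and numerically for finite $\beta$ (Wolfsheimer et al., 2009). Random Gram matrices are well understood for functions of an inner product (El Karoui, 2010; Lu and Yau, 2022; Kogan et al., 2024), but alignment scores are not of that form. Kaushik et al. (2025) bound the norm for general kernels, whereas here we must control the negative eigenvalues in the presence of much larger positive ones. For alignment scores we know of no earlier guarantee beyond the order $n/\ln n$ sequences given by Gershgorin's theorem, and of no proof that polynomially many random sequences cause failure.

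Section 2 fixes the model. Section 3 gives an obstruction that applies to a broad class of similarities. Section 4 states the thresholds for the local alignment (LA) kernel, and section 5 evaluates them for a DNA scoring scheme. The proofs are in the appendices.

## 2 Local Alignment Scores of Random Sequences

### 2.1 Basic Notations

Let $p$ be a positive probability distribution on a finite alphabet $\mathcal A$. A *random sequence* consists of $n$ independent letters drawn from $p$. The substitution matrix $S$ is real and symmetric, has positive diagonal, and is a log-odds matrix for $p$:
$$\sum_b p_b\,e^{S(a,b)}=1\qquad\text{for all }a\in\mathcal A. \tag{1}$$

An alignment $\pi$ pairs $|\pi|$ increasing positions of $x$ with $|\pi|$ increasing positions of $y$. Skipping $l$ letters of either sequence between consecutive pairs costs $g(l)$, where $g(0)=0$ and $g(l)=d+d'(l-1)$ for $l\ge1$, with $d,d'>0$. The value $d=\infty$ forbids gaps. The score $s(\pi)$ is the sum of $S$ over the pairs, minus the total cost $\mathrm{gap}(\pi)$. The LA kernel and its logarithm are
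$$k(x,y)=\sum_\pi e^{\beta s(\pi)},\qquad F(x,y)=\frac1\beta\ln k(x,y),$$
where the empty alignment is included. For $\beta=\infty$, $F$ is the SW score $\max_\pi s(\pi)$.

When $\beta<1$ we assume that the matrix $e^{\beta S}=(e^{\beta S(a,b)})$ is positive semidefinite. Vert et al. (2004) show that the alignments with any fixed number of pairs then contribute a positive definite kernel to $k$.

All parameters are fixed as $n\to\infty$, and *w.h.p.* means with probability tending to 1.

### 2.2 When Is a Gram Matrix Valid?

Let $X_1,\dots,X_N$ be independent random sequences, and let $G=(F(X_r,X_{r'}))$.

**Definition 1** *Let $\Lambda(G)$ be the minimum of $\xi^\top G\xi$ over unit vectors $\xi$ whose entries sum to zero. We call $G$* valid *if $\Lambda(G)\ge0$.*

This is conditional positive definiteness, which makes the training problem of a support vector machine with offset convex. The spectral translation of Vert et al. (2004) must add at least $-\Lambda(G)$ to the diagonal. Adding sequences can only decrease $\Lambda(G)$.

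## 3 A General Obstruction

One might hope to replace the logarithm by a better construction on the same scale. The following result limits all such attempts.

**Theorem 2** *Assume (1). For each $n$, let $F$ be any symmetric function on $\mathcal A^n\times\mathcal A^n$ that is at least the ungapped SW score, is at most $Cn$, and satisfies $\mathbb E F(X_1,X_2)\le t\ln n$. Then for every $\varepsilon>0$ there is $\delta>0$ such that, if $N\ge n^{t+\varepsilon}$, w.h.p.*
$$\Lambda(G)\le -n^{1+\delta}.$$

The required translation then exceeds every entry of $G$ by a power of $n$. The theorem covers the SW score and the logarithm of the LA kernel for every gap penalty that keeps their mean logarithmic.

## 4 Thresholds for the Local Alignment Kernel

Put
$$m(\theta)=\max_a\sum_bp_be^{\theta S(a,b)},\qquad \Gamma(\gamma)=\sum_{l\ge0}e^{-\gamma g(l)}.$$
The next condition is in the spirit of the summation test of Chan (2005).

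**Definition 3** *A number $\theta>0$ is* admissible *if $m(\theta)^{\gamma/\theta}\,\Gamma(\gamma)^2<1$ for $\gamma=\min(\beta,\theta)$. The supremum of the admissible numbers is denoted by $\vartheta$.*

By (1) and Jensen's inequality, $m(\theta)<1$ exactly when $0<\theta<1$. Hence $\vartheta\le1$, with equality when gaps are forbidden, and $\vartheta\to1$ as $d\to\infty$.

**Theorem 4** *Let $0<\beta\le\infty$, suppose that an admissible number exists, and put*
$$\alpha=\begin{cases}3&\text{if }\beta\le2/3,\\ 2/\beta&\text{if }2/3\le\beta\le1,\\ 2&\text{if }\beta\ge1.\end{cases}$$
*For every $\varepsilon>0$, $G$ is w.h.p. valid if $N\le n^{\vartheta\alpha-\varepsilon}$, and w.h.p. not valid if $N\ge n^{\alpha/\vartheta+\varepsilon}$. Without gaps, the threshold exponent is therefore exactly $\alpha$.*

In the cubic regime we can say much more, with or without gaps. Let $x,y$ be independent random sequences and put $D_n=\mathbb E\ln k(x,x)$. Let $s_n$ be the largest eigenvalue of the integral operator with kernel
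$$k^\sharp=\frac{k}{\mathbb Ek}-\frac{(\mathbb E_yk)(\mathbb E_xk)}{(\mathbb Ek)^2}.$$

We call the scoring *balanced* if $\sum_bp_be^{\beta S(a,b)}$ does not depend on $a$. In that case $\rho$ denotes the second largest eigenvalue of the stochastic matrix $(p_be^{\beta S(a,b)}/m(\beta))$.

**Theorem 5** *Suppose that an admissible number exists and that $\beta<2\vartheta/3$. Then $D_n=\Theta(n)$ and $s_n=\Theta(1/n)$. For $N=\Theta(n^3)$, w.h.p.*
$$\beta\Lambda(G)=D_n-Ns_n^2+o(n).$$
*Validity is thus lost at $N=(1+o(1))D_n/s_n^2$. For balanced scoring,*
$$\frac{D_n}{s_n^2}\sim\left(\frac{1-m(\beta)\Gamma(\beta)^2}{\rho}\right)^2n^2D_n. \tag{2}$$

**Proposition 6** *Where theorems 4 and 5 assert validity, $G$ is w.h.p. positive definite in the ordinary sense, provided that the scoring is balanced or that $N\le n^{2-\varepsilon}$ for some fixed $\varepsilon>0$.*

Informally, each exponent comes from a different effect overtaking the diagonal, which has order $n$. Without gaps:

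- For $\beta\ge1$ the entries fluctuate on a scale $n^{o(1)}$, which creates negative eigenvalues of size about $\sqrt N$.
- For $2/3<\beta<1$ summation smooths the entries, except for a fraction about $n^{2-2/\beta}$ that contain a dominant alignment. These create eigenvalues of size about $\sqrt{Nn^{2-2/\beta}}$.
- For smaller $\beta$ the curvature of the logarithm matters first. In $\ln(1+z)=z-z^2/2+\cdots$ the linear term is positive definite, and the quadratic term creates the eigenvalue $-Ns_n^2$.

## 5 An Example

Take uniform DNA with match score $1$, mismatch score $-3$, and $g(l)=5+2l$. This scoring is balanced, and it satisfies (1) after all scores are multiplied by $1.3740\ldots$. In this section $\beta$ and $\theta$ refer to the unscaled scores.

For the SW score, $\theta=1.373$ is admissible, so $\vartheta>0.999$. The Gram matrix is w.h.p. positive definite for $N\le n^{1.99}$, and w.h.p. not valid for $N\ge n^{2.01}$.

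For $0.35\le\beta\le0.9$, the number $\theta=1.51\beta$ is admissible. Indeed, $\ln m(1.51\beta)/1.51+2\ln\Gamma(\beta)$ is convex in $\beta$ and negative at both endpoints. Theorem 5 therefore applies. At $\beta=0.5$ we have $m\Gamma^2\approx0.636$, $\rho\approx0.615$ and $D_n\ge n/2$, so $G$ is w.h.p. positive definite up to $N=0.17\,n^3$.

## 6 Discussion and Conclusion

Summing over suboptimal alignments can postpone the need for spectral translation from about $n^2$ sequences to order $n^3$. Without gaps no choice of $\beta$ does better in the exponent. With gaps, whenever an admissible number exists, the exponent is at most $3/\vartheta$.

The results are asymptotic and concern unrelated sequences. With gaps and $\beta\ge2\vartheta/3$, we determine the exponent only up to the factor $\vartheta$. Admissibility requires fairly large gap penalties, and we do not claim that it covers the protein parameters used by Vert et al. (2004).

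## Appendix A: Random Gram Matrices

We write $A\lesssim B$, or $A=\tilde O(B)$, if $|A|\le n^{o(1)}B$. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. An event holds *w.o.p.* if its complement has negligible probability. The positive constants $c,C$ may change from line to line.

We identify a kernel $h$ with the operator $f\mapsto\mathbb E_yh(\cdot,y)f(y)$ on $L^2$, whose norm is $\|h\|$. Products of kernels are pointwise, except inside traces. The Schur test states that $\|h\|^2\le\sup_x\mathbb E_y|h|\cdot\sup_y\mathbb E_x|h|$. We put $h^c=h-\mathbb E_xh-\mathbb E_yh+\mathbb Eh$, and call $h$ *centered* if $h=h^c$.

Oliveira (2010, lemma 1) proves the following. For i.i.d. vectors with $|Y_r|\le M$ and $\|\mathbb EY_1Y_1^\top\|\le1$, the average of $N$ matrices $Y_rY_r^\top$ is at distance at least $t$ from its mean with probability at most $(2N)^2\exp(-Nt^2/(16M^2+8M^2t))$. Rescale and take $t=1/\ln n$. If $|Y_r|^2\le V$ and $N\le n^C$, then w.o.p.
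$$\Big\|\sum_rY_rY_r^\top\Big\|\le(1+o(1))N\|\mathbb EY_1Y_1^\top\|+\tilde O(V). \tag{3}$$

Part (a) of the next lemma is a decoupling bound of the type given by Kaushik et al. (2025).

**Lemma 7** *Let $h$ be symmetric, centered and bounded by a power of $n$, with smallest eigenvalue $-\mu$. Suppose that w.o.p. $|h|\le B$ and $\mathbb E_yh^2\le v$. For $2\le N\le n^C$, let $H$ have off-diagonal entries $h(X_r,X_{r'})$ and zero diagonal, and put $\Delta=B+\sqrt{Nv}$. Then w.h.p., up to negligible errors:*

*(a) $\|H\|\lesssim N\|h\|+\Delta$;*

*(b) both $\lambda_{\min}(H)$ and $\Lambda(H)$ equal $-(1+o(1))N\mu+\tilde O(\Delta)$.*

**Proof** Set $h$ to zero, symmetrically, wherever a bound fails, and center it again. This changes the operator negligibly, and w.o.p. changes $H$ negligibly. We may thus assume that the bounds hold everywhere, up to constant factors.

(a) Split the indices in two by fair coins. Then $H$ is four times the expectation of one off-diagonal block. So $\mathbb E\|H\|\le4\mathbb E\|H'\|$, where $H'=(h(X_r,X'_{r'}))$ uses an independent second sample.

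Given the $X_r$, the columns of $H'$ are i.i.d. Their second moment matrix is the Gram matrix of the functions $h(X_r,\cdot)$, which has norm $\lesssim N\|h\|^2+v$ by (3). By Bernstein's inequality, the columns have squared length $\lesssim\Delta^2$ w.o.p. Replace longer columns by zero and apply (3) again. This gives $\|H'\|^2\lesssim N^2\|h\|^2+\Delta^2$ w.o.p., and Markov's inequality concludes.

(b) Write $h=h_++h_0-h_-$ by cutting the spectrum at $\pm\sqrt{v/N}$. The kernels $h_\pm$ are positive semidefinite. The spectral expansion gives $h_\pm(x,x)\le\mathbb E_yh^2/\sqrt{v/N}\le\Delta$, so that $|h_0|\le3\Delta$. Also $\mathbb E_yh_0^2\le v$.

The part of $H$ coming from $h_+$ has eigenvalues at least $-\Delta$. The part from $h_0$ has norm $\lesssim\Delta$ by (a). The part from $h_-$ has eigenvalues at most $(1+o(1))N\mu+\tilde O(\Delta)$ by (3). This bounds $\lambda_{\min}(H)$ from below.

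It remains to bound $\Lambda(H)$ from above. Since $\Lambda(H)\le B$, we may assume $N\mu\ge\Delta\ln n$. A unit eigenfunction $f$ for $-\mu$ has mean zero and satisfies $f^2\le v/\mu^2=o(N)$. For $\xi_r=f(X_r)$ we therefore have $|\xi|^2=(1+o(1))N$ w.h.p. The U-statistic $\xi^\top H\xi$ has mean $-N(N-1)\mu$ and variance
$$O(N^3\mu^2\mathbb Ef^4+N^2B^2)=O(N^2\Delta^2).$$
Finally, the average of the $\xi_r$ is $\tilde O(N^{-1/2})$ w.h.p., and $\mathbb E|H\mathbf 1|^2\le N^2v$. Subtracting that average from $\xi$ changes the quadratic form by $\tilde O(N\sqrt v)$. ■

Put $L=\lceil\ln^2n\rceil$, and call $W_i=[i,i+L)\cap[1,n]$ a *window*. A sum of functions of windows splits into $L$ sums of independent terms. Bernstein's inequality, and Hoeffding's inequality in Hilbert space (Pinelis, 1994), therefore apply to it up to factors $\tilde O(1)$.

**Lemma 8** *Let $z=\sum_{i,j}\zeta_{ij}$, where $\zeta_{ij}$ is centered and depends only on $W_i$ in $x$ and $W_j$ in $y$. If $|\zeta_{ij}|\le B$ and $\mathbb E_y\zeta_{ij}^2\le\sigma^2$, then w.o.p. $\mathbb E_yz^2\lesssim n^2\sigma^2$ and $|z|\lesssim B+n\sigma$, provided that also $\mathbb E_x\zeta_{ij}^2\le\sigma^2$.*

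**Proof** Put $z_j=\sum_i\zeta_{ij}$. Hoeffding's inequality gives $\mathbb E_yz_j^2\lesssim n\sigma^2$ w.o.p. in $x$. Bernstein's inequality, with a union bound over the at most $|\mathcal A|^L$ contents of $W_j$, gives $\sup_y|z_j|\lesssim B+\sqrt n\sigma$ w.o.p. For such $x$, bound the variance of $\sum_jz_j$ and apply Bernstein's inequality in $y$. ■

## Appendix B: Proof of Theorem 2

We build a matrix of small norm that is correlated with $G$. The starting point is the change of measure familiar from ungapped alignment theory (Dembo et al., 1994).

Let $I=\sum p_ap_be^{S(a,b)}S(a,b)$, which is positive. For $\lambda>0$ put $\ell=\lceil\lambda\ln n/I\rceil$. For words $x',y'$ of length $\ell$, let $S(x',y')=\sum_iS(x'_i,y'_i)$ and
$$w(x',y')=e^{S(x',y')}\,\mathbf 1\{|S(x',y')-\lambda\ln n|\le(\ln n)^{2/3}\}.$$
By (1) and Chebyshev's inequality,
$$\mathbb E_{y'}w\le1,\qquad \mathbb Ew\to1,\qquad 0\le w\lesssim n^\lambda. \tag{4}$$
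Cut $x$ and $y$ into $M=\lfloor n/\ell\rfloor$ blocks, and let a bar denote the average over the $M^2$ pairs of blocks.

Fix $\lambda>t$. If $\bar w>0$, then $F\ge(\lambda-o(1))\ln n$. Since $w^c\ge w-2+\mathbb Ew$ and $F\ge0$,
$$\mathbb E\big[F\,\overline{w^c}\big]\ge(\lambda-t-o(1))\ln n. \tag{5}$$

Next we remove the large eigenvalues of $w^c$. The operator $e^S$ on $L^2(p)$ is stochastic with a positive kernel, so $\operatorname{tr}(e^S)^{2q}\to1$ as $q\to\infty$. Comparing nonnegative kernels, for every large fixed $q$,
$$\operatorname{tr}(w^c)^{2q}\le\operatorname{tr}w^{2q}\le\big(\operatorname{tr}(e^S)^{2q}\big)^\ell\le n^{1/8}.$$
Put $\eta=1/(16q)$. At most $n^{1/4}$ eigenvalues of $w^c$ exceed $n^{-\eta}$ in modulus, and none exceeds 1. Delete them from the spectral expansion to obtain a centered kernel $\omega$, and let $\psi=\bar\omega$.

The terms of a centered block average are orthogonal, so $\mathbb E(\overline{w^c}-\psi)^2\le n^{1/4}/M^2$. As $\mathbb EF^2\le Cn\,\mathbb EF\lesssim n$, (5) gives $\mathbb E[F\psi]\ge1$ for large $n$.

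Independence of the blocks gives $\|\psi\|=\|\omega\|/M\lesssim n^{-1-\eta}$. By (4) and the spectral expansion, $\mathbb E_{y'}\omega^2\lesssim n^\lambda$ and $|\omega|\lesssim n^{\lambda+\eta}$. Lemma 8 then shows that w.o.p.
$$\mathbb E_y\psi^2\lesssim n^{\lambda-2},\qquad|\psi|\lesssim n^{\lambda+\eta-2}+n^{\lambda/2-1}.$$

Take $N=\lceil n^{\lambda+2\eta}\rceil$, and let $\Psi$ be the matrix of $\psi$ on the sample, with zero diagonal. Then w.h.p.
$$\|\Psi\|\lesssim Nn^{-1-\eta},\qquad|\Psi\mathbf 1|\lesssim Nn^{\lambda/2-1},\qquad\operatorname{tr}(G\Psi)\ge N^2/2.$$
The first bound is lemma 7(a), and the second follows from a second moment. The third holds because this U-statistic has variance $O(N^3\mathbb E F^2\psi^2)\lesssim N^4n^{-2\eta}$.

Let $\Pi$ be the projection onto $\mathbf 1^\perp$. Then $G-\Pi G\Pi=\xi\mathbf 1^\top+\mathbf 1\xi^\top$ with $|\xi_r|\le Cn$. Hence
$$\operatorname{tr}(\Pi G\Pi\Psi)\ge N^2/2-\tilde O(N^2n^{-\eta}).$$
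On the other hand, put $\Lambda_-=\max(0,-\Lambda(G))$. The moduli of the eigenvalues of $\Pi G\Pi$ sum to at most $N(Cn+2\Lambda_-)$. So $N^2\lesssim N(n+\Lambda_-)\|\Psi\|$, which gives $\Lambda_-\ge n^{1+\eta-o(1)}$. Choose $\lambda$ and $q$ with $\lambda+2\eta<t+\varepsilon$. Larger $N$ follow by monotonicity. ■

## Appendix C: Short Alignments and Large Values of $\beta$

Fix an admissible $\theta$ and let $\gamma=\min(\beta,\theta)$. For a set $\mathcal P$ of alignments, define $F_{\mathcal P}$ like $F$, using only the alignments in $\mathcal P$. Since $e^{\gamma F_{\mathcal P}}\le\sum_{\mathcal P}e^{\gamma s(\pi)}$, Minkowski's inequality gives, for every $x$,
$$\big(\mathbb E_ye^{\theta F_{\mathcal P}}\big)^{\gamma/\theta}\le\sum_{\pi\in\mathcal P}m(\theta)^{\gamma|\pi|/\theta}e^{-\gamma\,\mathrm{gap}(\pi)}. \tag{6}$$
By admissibility, the alignments with a given first pair contribute $O(1)$ to the right side. Those spanning at least $l$ letters of either sequence contribute $O(e^{-cl})$, because the series still converges after inserting a factor $e^c$ for each letter spanned. In particular,
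$$\mathbb EF\le(2/\gamma)\ln n+C. \tag{7}$$

Call an alignment *short* if it spans at most $L$ letters of each sequence. Let $F^\circ$ and $k^\circ$ use only short alignments. Then $0\le F^\circ\le CL$, and by (6) $F-F^\circ$ is negligible w.o.p.

From now on, $h=(F^\circ)^c$ and $U=\mathbb E_yF^\circ$. As in lemma 7, $-\mu$ is the smallest eigenvalue of $h$, and $v$ bounds $\mathbb E_yh^2$ w.o.p.

**Lemma 9** *For $N\le n^C$, w.h.p.*
$$\Lambda(G)=D-(1+o(1))N\mu+\tilde O(1+\sqrt{Nv}),$$
*where $D$ lies between the smallest and largest diagonal entries of $G$, all of which are $\Theta(n)$. The corresponding lower bound holds for $\lambda_{\min}(G)$, with an additional error $\tilde O(N\operatorname{Var}U)$.*

**Proof** The identity alignment gives $F(x,x)\ge cn$. There are at most $4^n$ alignments, so $F\le Cn$. Up to negligible errors, $G$ is the sum of three matrices: $H$, a diagonal matrix with entries $G_{rr}+O(L)$, and the matrix of
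$$U(x)+U(y)-\mathbb EU=\frac{U(x)U(y)-(U(x)-\mathbb EU)(U(y)-\mathbb EU)}{\mathbb EU}.$$
The last quadratic form vanishes on $\mathbf 1^\perp$. Its eigenvalues are at least $-C\sum_r(U(X_r)-\mathbb EU)^2$, since $\mathbb EU\ge c$. Now apply lemma 7(b). ■

Let $x^i$ be $x$ with its $i$th letter resampled. For a kernel $V$, put $\partial_iV=V(x,y)-V(x^i,y)$, define $\partial'_j$ likewise in $y$, and set
$$\mathcal I_i(V)=|\partial_iV|+\sum_j|\partial_i\partial_j'V|.$$

**Lemma 10** *Let $V$ be symmetric, with $|V|\lesssim1$ and $\sum_i\mathbb E|\partial_iV|\lesssim1$. Let $\mathcal G$ be an event depending on $(x,y)$ that holds w.o.p. If $\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal I_i(V)\mid x]\le\tau$ for all $i$ and $x$, then $\|V^c\|+\operatorname{Var}(\mathbb E_yV)\lesssim\tau$, up to a negligible error.*

**Proof** We may take $\mathcal G$ symmetric. Write mean-zero unit functions as sums of martingale differences, $f=\sum f_i$ and $f'=\sum f'_j$. Since $f_i$ has mean zero in the $i$th letter,
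$$\langle f,Vf'\rangle=\sum_{i,j}\mathbb E\big[f_i(x)f'_j(y)\,\partial_i\partial_j'V\big].$$
The complement of $\mathcal G$ contributes negligibly. By the Cauchy-Schwarz inequality, the rest is at most the geometric mean of $\sum_{i,j}\mathbb E[f_i^2\mathbf 1_{\mathcal G}|\partial_i\partial'_jV|]\le\tau$ and its mirror image.

The inequality of Efron and Stein (1981) bounds the variance by $\sum_i\mathbb E(\mathbb E_y\partial_iV)^2$. This is at most $C\tau\sum_i\mathbb E|\partial_iV|$, up to a negligible error. ■

For finite $\beta$, write $k^\circ=1+\sum Z_{ij}$, where $Z_{ij}$ collects the short alignments with first pair $(i,j)$. Changing one letter multiplies $Z_{ij}$ by a factor in $[1/C,C]$, and has no effect outside the windows $W_i$ and $W_j$.

Let $P_i$, $P'_j$ and $P_{ij}$ be the fractions of $k^\circ$ due to the terms whose windows contain position $i$ of $x$, position $j$ of $y$, and both. Then
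$$\partial_i\partial'_j\ln k^\circ=\ln\frac{1+u_1+u_2+u_{12}}{(1+u_1)(1+u_2)},$$
where $|u_1|\le CP_i$, $|u_2|\le CP'_j$, $|u_{12}|\le CP_{ij}$, and all three factors lie in $[1/C,C]$. This is $O(P_{ij}+P_iP'_j)$. Since $\sum_jP'_j\le L$ and $\sum_jP_{ij}\le LP_i$,
$$\mathcal I_i(\ln k^\circ)\lesssim P_i,\qquad\sum_i|\partial_i\ln k^\circ|\lesssim1. \tag{8}$$
The same argument applies when every $Z_{ij}$ is replaced by $\min(Z_{ij},T)$.

**Lemma 11** *Let $\theta\le\beta$ be admissible, and let $0<a<2\theta/\min(\beta,1)$. Then $\|h\|+\operatorname{Var}U\lesssim n^{1-a}$.*

**Proof** We first show that $\mathcal G=\{F^\circ\ge(a/\theta)\ln n\}$ holds w.o.p. If $\beta\le1$, this follows from $k^\circ\ge cn^2$.

If $\beta>1$, take $w$ from appendix B with $a/\theta<\lambda<2$. Cut $x$ and $y$ into $L$ segments each. On a pair of corresponding segments, (4) shows that $\bar w$ has mean $1-o(1)$ and variance $\tilde O(n^{\lambda-2}+n^{-1})$. So $\bar w>0$ with probability at least $1/2$, independently for the $L$ pairs. A single success implies $\mathcal G$.

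Let $F_i$ use the short alignments whose first position $i'$ in $x$ satisfies $i\in W_{i'}$. By (6), $\mathbb E_ye^{\theta F_i}\lesssim n$. In view of lemma 10, we need
$$\mathbb E[\mathbf 1_{\mathcal G}\,\mathcal I_i(F^\circ)\mid x]\lesssim n^{-a}\,\mathbb E_ye^{\theta F_i}.$$
For finite $\beta$ this follows from (8), because $P_i\le P_i^{\theta/\beta}=e^{\theta(F_i-F^\circ)}$.

Let $\beta=\infty$. If $\partial_iF^\circ$ or $\partial_i\partial'_jF^\circ$ is nonzero, then an optimal alignment for one of the pairs involved uses position $i$. Hence $F_i\ge F^\circ-C$ at $(x,y)$. On $\mathcal G$ we may therefore multiply that term by $Cn^{-a}e^{\theta F_i}\ge1$. Next,
$$|\partial_i\partial'_jF^\circ|\le|\partial'_jF^\circ(x,y)|+|\partial'_jF^\circ(x^i,y)|.$$
The sequences $y$ and $y^j$ are exchangeable, and $F_i$ varies by $O(1)$ between them. In expectation, we may thus replace these moduli by positive parts at the cost of a constant factor. A positive part is $O(1)$, and it vanishes unless $j$ is among the at most $L$ positions used by a fixed optimal alignment. This proves the bound. The same count gives $\sum_i\mathbb E|\partial_iF^\circ|\lesssim1$. ■

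## Appendix D: Small Values of $\beta$

Here $\theta$ is admissible and $\kappa=\theta/\beta\in(1,2]$. By (6), $\mathbb E_yZ_{ij}^\kappa\le C$ for every $x$, and symmetrically. For a small fixed $\eta>0$, put
$$T=n^{2-\eta},\qquad\tau=nT^{-\kappa}=n^{1-2\kappa+\eta\kappa},\qquad\epsilon_n=\max(n^{1-2\kappa},n^{-1/2-\kappa}).$$

Let $\hat Z_{ij}=\min(Z_{ij},T)$ and $\hat k=1+\sum\hat Z_{ij}$. Put $K=\mathbb E\hat k$ and $R=\mathbb E_y\hat k/K$. Then $\hat k\ge cn^2$, $K=\Theta(n^2)$ and $c\le R\le C$. Moreover $R=1+\sum_i R_i$, where
$$R_i=K^{-1}\sum_j(\mathbb E_y\hat Z_{ij}-\mathbb E\hat Z_{ij})=O(1/n)$$
is a mean-zero function of $W_i$. Hence $\operatorname{Var}R\lesssim1/n$, and $|R-1|\le n^{-1/3}$ w.o.p.

Define
$$z=\frac{\hat k}{K}-R(x)R(y)=\sum_{i,j}\zeta_{ij},\qquad\zeta_{ij}=\frac{\hat Z_{ij}^c}{K}-R_i(x)R_j(y).$$
The $\zeta_{ij}$ are centered. Uniformly in $x$, and symmetrically in $y$,
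$$|\zeta_{ij}|\le Cn^{-\eta},\qquad\mathbb E_y|\zeta_{ij}|\le Cn^{-2},\qquad\mathbb E_y\zeta_{ij}^2\le Cn^{-2\kappa}. \tag{9}$$
Centering removes functions of a single sequence, so
$$\beta h=(\Phi+J)^c,\qquad\Phi=\ln\Big(1+\frac z{R(x)R(y)}\Big),\qquad J=\ln\frac{k^\circ}{\hat k}.$$

By lemma 8, w.o.p. $|z|\le n^{-c}$ and $\mathbb E_yz^2\lesssim n^{2-2\kappa}$. Also $|\Phi|\le C|z|$, and Markov's inequality gives $\mathbb E_yJ^2\lesssim n^2T^{-\kappa}$. We may therefore take
$$v\lesssim n\tau. \tag{10}$$

**Lemma 12** $\|J^c\|+\operatorname{Var}(\mathbb E_yJ)\lesssim\tau$.

**Proof** We apply lemma 10. The differences of $J$ vanish unless some $Z_{i''j''}\ge cT$. By (8),
$$\mathcal I_i(J)\lesssim n^{-2}\sum_{i':\,i\in W_{i'}}\ \sum_{j,i'',j''}Z_{i'j}\,\mathbf 1\{Z_{i''j''}\ge cT\}.$$
If $W_j$ and $W_{j''}$ are disjoint, independence bounds $\mathbb E_y$ of a summand by $CT^{-\kappa}$. These terms contribute $\tilde O(\tau)$.

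There remain $\tilde O(n)$ triples $(i',j,j'')$. For each of them, Hölder's inequality bounds $\mathbb E_y$ of every summand by $CT^{1-\kappa}$. Condition on $W_{i'}$ in $x$. When $W_{i''}$ is disjoint from it, this expectation is a function of $W_{i''}$ with mean $O(T^{-\kappa})$. By Bernstein's inequality, the sum over $i''$ is w.o.p. $\lesssim nT^{-\kappa}+T^{1-\kappa}\lesssim T^{1-\kappa}$. These terms contribute $\tilde O(n^{-1}T^{1-\kappa})\lesssim\tau$. ■

We now expand $\Phi$ in powers of $z$. Put $\|f\|_*=\|f\|+\sqrt n\,|\mathbb Ef|$.

**Lemma 13** *The operator $k^\sharp$ is positive semidefinite, $s_n=\Theta(1/n)$, and $\|z-k^\sharp\|\lesssim\tau$.*

**Proof** Positivity follows from the identity
$$\langle f,k^\sharp f\rangle\,\mathbb Ek=\min_{t\in\mathbb R}\langle f-t,k(f-t)\rangle.$$
This minimum can only decrease if we keep just the alignments with one pair. For $f=n^{-1/2}\sum_i\varphi(x_i)$, it is therefore at least $n\min_t\langle\varphi-t,e^{\beta S}(\varphi-t)\rangle$. The last minimum is positive for some mean-zero unit $\varphi$. Otherwise $e^{\beta S}$ would have rank one, and (1) would force $S=0$. Since $\mathbb Ek=\Theta(n^2)$, we get $s_n\ge c/n$.

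Suppose that kernels $V_{ij}$ depend on $l$ consecutive letters starting at $i$ and at $j$, and have norm at most $\epsilon$. The orthogonal Efron-Stein decomposition gives $\sum_i\|\mathbb E[f\mid x_i,\dots,x_{i+l-1}]\|\le\sqrt{nl}\,\|f\|_*$. Hence
$$\Big|\Big\langle f,\sum_{i,j} V_{ij}f'\Big\rangle\Big|\le nl\epsilon\,\|f\|_*\|f'\|_*.$$
Group the alignments by span, and use (6) and the Schur test. This gives $|\langle f,kf'\rangle|\le Cn\|f\|_*\|f'\|_*$, so $s_n\le C/n$.

Since $\mathbb E_y(Z_{ij}-T)_+\le CT^{1-\kappa}$, we also get $|\langle f,(k-\hat k)f'\rangle|\lesssim nT^{1-\kappa}\|f\|_*\|f'\|_*$. For mean-zero unit $f,f'$,
$$\langle f,k^\sharp f'\rangle=\frac{\langle f,kf'\rangle}{\langle1,k1\rangle}-\frac{\langle f,k1\rangle\langle1,kf'\rangle}{\langle1,k1\rangle^2}.$$
The same formula with $\hat k$ gives $\langle f,zf'\rangle$. The two differ by $\tilde O(n^{-1}T^{1-\kappa})\lesssim\tau$, and both operators vanish on constants. ■

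Let $z^{[2]}$ be the sum of $\zeta_{ij}\zeta_{i'j'}$ over the indices with $W_i\cap W_{i'}=W_j\cap W_{j'}=\emptyset$. The bookkeeping in the next proof resembles that used for graph matrices (Ahn et al., 2016).

**Lemma 14** *If $V=z^2-z^{[2]}$, or $V=z^r$ with $r\ge3$ fixed, then $|\langle f,Vf'\rangle|\lesssim\epsilon_n\|f\|_*\|f'\|_*$.*

**Proof** *Reduction to graphs.* Expand $z^r$ for $r\ge2$. In each product, merge overlapping windows of $x$ into clusters, and do the same for $y$. The clusters on each side are disjoint intervals of length at most $rL$. They are the vertices of a bipartite multigraph whose edges are the $r$ factors. There are $\tilde O(1)$ choices for the graph and for the relative positions of the windows within clusters. Fix one. Each cluster then has at most $n$ positions.

For each cluster, split the product into its average over that cluster and the remainder. Call the cluster *inactive* in the first case and *active* in the second, and fix these choices too. An inactive vertex of degree one gives zero, so we assume that there is none. The *defect* $e\in\{0,1,2\}$ of a graph is the number of its sides with no active vertex.

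For given positions, the term contributes $\langle f_I,Qf'_{I'}\rangle$. Here $I$ and $I'$ list the active clusters on the two sides, and $Q$ is the product averaged over the inactive clusters. The function $f_I$ is the sum of the Efron-Stein components of $f$ whose support lies in $\bigcup I$ and meets every member of $I$. Each component occurs in $\tilde O(1)$ of the $f_I$. So $\sum_I\|f_I\|\lesssim n^{|I|/2}\|f\|$ when $I$ is nonempty, while $\|f_\emptyset\|\le n^{-1/2}\|f\|_*$.

By the Schur test for $Q$, the sum over all positions is
$$\lesssim n^{-e/2}\sqrt{\Omega\Omega'}\,\|f\|_*\|f'\|_*.$$
Here $\Omega$ is the largest value obtained by fixing the letters of the active $x$-vertices, averaging $\prod|\zeta|$ over all other vertices, and multiplying by $n$ for each averaged vertex. The number $\Omega'$ is defined with the sides exchanged. We must show that the *weight* $\sqrt{\Omega\Omega'}$ is $O(n^{e/2}\epsilon_n)$. It is at most the product of the weights of the connected components.

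*One component.* To bound $\Omega$, take the active $x$-vertices as roots. If there are none, take any one vertex as root, at the cost of a factor $n$. Order the other vertices so that each has an edge to an earlier vertex, and average in reverse order. By (9) and Hölder's inequality, a vertex contributes $O(n^{-1})$ if it has exactly one such edge, and $O(n^{1-2\kappa})$ otherwise. These bounds include its factor $n$.

A single edge therefore has weight $O(n^{-1})$. For a double edge, or a component with at least three edges, the contributions multiply to $O(n^{1-2\kappa})$, because $n^{-3}\le n^{1-2\kappa}$.

The remaining case is a path with two edges, whose ends must be active. Rooting at the ends gives $O(n^{1-2\kappa})$, and any rooting gives $O(\max(n^{-2},n^{1-2\kappa}))$. So every component with at least two edges and defect $e'$ has weight $O(n^{e'/2}\epsilon_n)$. Note that $n\epsilon_n\le1$.

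*Several components.* If all components are single edges, then either $r=2$ and we obtain the terms of $z^{[2]}$, or the weight is $O(n^{-3})=O(\epsilon_n)$. If a single edge occurs together with a larger component, the weight is $O(n^{-1}\cdot n\epsilon_n)$.

Suppose finally that no component is a single edge. If some component has defect $e$, we are done. Otherwise $e=0$ and at least two components have defect 1, so the weight is $O(n\epsilon_n^2)=O(\epsilon_n)$. ■

**Lemma 15** *Let $Y$ be the sum of $\zeta_{ij}\zeta_{i'j'}$ over the indices with $|i-i'|\ge2L$ and $|j-j'|\ge2L$. Then $\|Y-z^{[2]}\|\lesssim n^{-5/2}$. The norm and the largest eigenvalue of $Y$ both equal $2\|z\|^2+\tilde O(n^{-5/2})$. The range of $Y$ is orthogonal to every function of one window.*

**Proof** Let $\mathcal H=\bigoplus_i\mathcal H_i$, where $\mathcal H_i$ consists of the mean-zero functions of $W_i$. Let $A:\mathcal H\to L^2$ add the components. Let $A_2$ send $\varphi\otimes\varphi'\in\mathcal H_i\otimes\mathcal H_{i'}$ to $\varphi\varphi'$ if the two windows are disjoint, and to zero otherwise. The counting in lemma 14 gives $\|A\|,\|A_2\|\lesssim1$. In terms of the block operator $\zeta=(\zeta_{ij})$,
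$$z=A\zeta A^*,\qquad z^{[2]}=A_2(\zeta\otimes\zeta)A_2^*,\qquad Y=A_2\Pi(\zeta\otimes\zeta)\Pi A_2^*,$$
where $\Pi$ keeps the blocks with $|i-i'|\ge2L$.

The operator $(1-\Pi)(\zeta\otimes\zeta)$ has $\tilde O(n)\times n^2$ blocks, each of norm $O(n^{-4})$. Its norm is therefore $\lesssim n^{-5/2}$, which proves the first claim.

A window meets at most one of $W_i$ and $W_{i'}$ when $|i-i'|\ge2L$. This proves the last claim. It also shows that, for two such pairs of windows,
$$\mathbb E[\varphi\varphi'\psi\psi']=\langle\varphi,\psi\rangle\langle\varphi',\psi'\rangle+\langle\varphi,\psi'\rangle\langle\varphi',\psi\rangle.$$
Let $\Sigma$ be the projection onto symmetric tensors, and put $A_3=\sqrt2\,\Sigma(A\otimes A)\Pi$. The identity says that $(A_2\Pi)^*(A_2\Pi)=A_3^*A_3$. So $Y$ has the same nonzero eigenvalues as $A_3(\zeta\otimes\zeta)A_3^*$. That operator is within $\tilde O(n^{-5/2})$ of $2\Sigma(z\otimes z)\Sigma$, whose norm and largest eigenvalue equal $2\|z\|^2$. ■

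**Lemma 16** *Let $\eta$ be small enough. If $\kappa\le3/2$, then $\mu\lesssim\tau$. If $\kappa>3/2$, then $\beta\mu=s_n^2+o(n^{-2})$. In both cases $\operatorname{Var}U\lesssim\operatorname{Var}R+\tau+\epsilon_n$.*

**Proof** We have $|z|\le n^{-c}$ w.o.p., and $z$ is always bounded by a power of $n$. A Taylor polynomial of fixed degree therefore approximates $\Phi$ within $n^{-4}$ in operator norm.

For a mean-zero unit function $f$ and fixed $r$, we have $|\mathbb E[fR^{-r}]|\le C\|R-1\|$, so $\|fR^{-r}\|_*\lesssim1$. Also $\|(R^r-1)Y\|=o(n^{-2})$ for every fixed integer $r$, because $R=1+o(1)$ w.o.p. and the kernel $Y$ is bounded by a power of $n$. Lemmas 12, 14 and 15 now give
$$\beta\langle f,hf\rangle=\langle f/R,\,z(f/R)\rangle-\tfrac12\langle f,Yf\rangle+\tilde O(\tau+\epsilon_n)+o(n^{-2}).$$
By lemma 13, the first term is at least $-\tilde O(\tau)$, and $\|Y\|=2s_n^2+o(n^{-2})$. If $\kappa\le3/2$, then $n^{-2}\le\epsilon_n\le\tau$. If $\kappa>3/2$, then $\tau+\epsilon_n\le n^{-2-c}$. This proves both upper bounds on $\mu$.

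For the lower bound, let $\varphi$ be a unit eigenfunction for the largest eigenvalue of $Y$, and take $f=R\varphi$. Since $\varphi$ is orthogonal to all functions of one window, $\mathbb Ef=0$ and $z(f/R)=0$. From $\|(R-1)Y\|=o(n^{-2})$ we get $\|f-\varphi\|=o(1)$. Hence $\beta\langle f,hf\rangle=-s_n^2+o(n^{-2})$ when $\kappa>3/2$.

Finally, $\beta U$ equals $\ln R+\mathbb E_yJ+\mathbb E_y\Phi$ plus a constant. The first two terms have variance $\lesssim\operatorname{Var}R+\tau$. For the third, expand $\langle f,\Phi1\rangle$ for a mean-zero unit $f$. The linear term is $\langle f/R,z(R^{-1}-1)\rangle\lesssim n^{-3/2}$, and the other terms are $\lesssim\sqrt n\,\epsilon_n+n^{-2}$. So $\operatorname{Var}(\mathbb E_y\Phi)\lesssim n^{-3}+n\epsilon_n^2\lesssim\epsilon_n$. ■

## Appendix E: Proofs of Theorems 4 and 5 and Proposition 6

Since $m(\theta)^{1/\theta}$ is nondecreasing, every $\theta\in(\beta,\vartheta)$ is admissible.

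**Proof of theorem 5** Choose $\kappa\in(3/2,2]$ with $\kappa\beta<\vartheta$. Changing one letter changes $\ln k(x,x)$ by $O(1)$. By the bounded differences inequality, it equals $D_n+o(n)$ w.o.p. For $N=\Theta(n^3)$, (10) gives $\sqrt{Nv}\le n^{1-c}$. Lemmas 9, 13 and 16 now give everything except (2).

In the balanced case, put $m=m(\beta)$ and $\Xi=(1-m\Gamma(\beta)^2)^{-1}$. Give each alignment the weight $m^{|\pi|}e^{-\beta\,\mathrm{gap}(\pi)}$. The total weight is $\mathbb Ek\sim n^2m\Xi$. The alignments through a given pair $(i,j)$ have weight at most $m\Xi^2$, with asymptotic equality away from the ends of the sequences.

Write $e^{\beta S}=m(1+\sum_r\rho_r\varphi_r\otimes\varphi_r)$, where the $\varphi_r$ are orthonormal with mean zero and $0\le\rho_r\le\rho_1=\rho\le1$. In the corresponding product basis, $k$ has nonnegative entries. A nonconstant basis function involves some position $i$, and only alignments using $i$ contribute to its row. That row therefore sums to at most $\rho nm\Xi^2$, so $\|k^c\|\le\rho nm\Xi^2$. The function $n^{-1/2}\sum_i\varphi_1(x_i)$ attains this bound asymptotically. Since $k^\sharp=k^c/\mathbb Ek$ here, $s_n\sim\rho\Xi/n$. ■

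**Proof of theorem 4** The case $\beta<2\vartheta/3$ follows from theorem 5 by monotonicity. In the other cases, (7) and theorem 2 give failure beyond the exponent $2/\min(\beta,\vartheta)$, which is at most $\alpha/\vartheta$. It remains to prove validity.

If $\beta\ge\vartheta$, apply lemma 11 with $a$ close to $2\vartheta/\min(\beta,1)$, a number in $[\vartheta\alpha,2]$. Here $v\lesssim1$, so $N\mu+\sqrt{Nv}\le n^{1-c}$.

If $2\vartheta/3\le\beta<\vartheta$, take $\kappa$ close to $\vartheta/\beta$ and $\eta$ small. Since $\alpha\le2/\beta$, we have $N\tau\le n^{1-c}$. Lemma 16 and (10) again give $N\mu+\sqrt{Nv}\le n^{1-c}$.

In both cases lemma 9 concludes. ■

**Proof of proposition 6** By lemma 9 it suffices that $N\operatorname{Var}U\le n^{1-c}$. For $\beta\ge\vartheta$ this follows from lemma 11. For $\beta<\vartheta$, lemma 16 reduces it to the same bound on $N\operatorname{Var}R$. That bound holds if $N\le n^{2-\varepsilon}$, since $\operatorname{Var}R\lesssim1/n$. In the balanced case $\mathbb E_yZ_{ij}$ is constant, so $|R_i|\le Cn^{-1}T^{1-\kappa}$ and $\operatorname{Var}R\lesssim\tau$. ■
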